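\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ $\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\E}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\os}{\bar{\sigma}}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Well-posedness and ill-posedness of weakly coupled control systems driven by $G$-Brownian motion with $Z$ in the forward equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
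\maketitle

\textbf{Abstract}. We ask whether the forward equation of a coupled forward-backward control system driven by $G$-Brownian motion can contain $Z$. We consider one-dimensional systems with random Lipschitz coefficients and sufficiently weak coupling. Uniqueness holds if the $z$-increments of the drift are dominated by those of the diffusion coefficient. Existence holds if, in addition, the diffusion coefficient is asymptotically deterministic for large $z$. The cost is then Lipschitz in the control, while the state has a logarithmic modulus of continuity, which is sharp over this class of systems. Without the domination, linear systems with arbitrarily weak coupling and a random terminal coefficient can have a continuum of solutions, or none. For a two-dimensional forward state, uniqueness can fail even when there is no drift.

\section{Introduction}

Peng's $G$-expectation \cite{P} provides a stochastic calculus for models with uncertain volatility. Backward equations driven by $G$-Brownian motion were solved by Hu et al. \cite{HJPS}; see Soner et al. \cite{STZ} for the related second order equations. Their solutions contain, besides $(Y,Z)$, a non-increasing $G$-martingale $K$. Hu and Ji \cite{HJ} proved a maximum principle for decoupled systems of this kind. Recently, Li and Hu \cite{LH} obtained optimality conditions for the cost $J(u)=Y_0$ when the forward equation is
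\begin{equation}
dX_t=b(t,X_t,Y_t,u_t)dt+\sigma(t,X_t,Y_t,u_t)dB_t. \label{old}
\end{equation}
Systems with this coupling were solved for small $T$ by Lu and Song \cite{LS} and Zheng \cite{Zh}, for non-degenerate Markovian coefficients in \cite{LS}, for monotone coefficients by Wang and Yuan \cite{WY}, and for weak coupling by Li \cite{Li}. In none of these works, and in no other that we know of, does the forward equation contain $Z$.

For classical Brownian motion, weak coupling makes this restriction unnecessary (Pardoux and Tang \cite{PT}), and control systems with $Z$ in the forward equation are standard (see \cite{HJX}). The obstacle for nonlinear $G$ can be seen in Lemma 3.2 of \cite{LH}. If the control moves by $\varepsilon$, the bound for the change of $Z$ is of order $\varepsilon$ under the probabilities for which $K$ vanishes, but only of order $\sqrt\varepsilon$ under $\E$. A square root is useless for a contraction argument. It destroys uniqueness for ordinary differential equations, yet it is allowed in the diffusion coefficient of a scalar stochastic equation \cite{YW}. This leads us to ask when the following system has a well-defined state:
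\begin{equation}
\left\{
\begin{array}{l}
dX_t=b(t,X_t,Y_t,Z_t,u_t)dt+\sigma(t,X_t,Y_t,Z_t,u_t)dB_t,\\
dY_t=f(t,X_t,Y_t,Z_t,u_t)dt+Z_tdB_t+dK_t,\\
X_0=x_0\in\R,\quad Y_T=\phi(X_T).
\end{array}\right. \label{sys}
\end{equation}

In this paper, $B$, $X$ and $Y$ are one-dimensional, except in one counterexample. For random Lipschitz coefficients and sufficiently weak coupling, we prove the following.
\begin{itemize}
\item Suppose $|b(z)-b(z')|\le L|\sigma(z)-\sigma(z')|$ for some $L$, however large. Then (\ref{sys}) has at most one solution (Theorem \ref{main1}). It has one if, moreover, $\sigma$ is deterministic up to a term sublinear in $z$ (Theorem \ref{main2}). No non-degeneracy of $\sigma$ is required.
\item In this case, moving the control by $\varepsilon$ moves the cost by $O(\varepsilon)$ and moves $X$ by $O(1/|\log\varepsilon|)$ in capacity. The logarithm is optimal over the class of systems considered, and there is a linear system whose state is not H\"older continuous in the control (Theorem \ref{sharp}). For (\ref{old}), by contrast, the state is Lipschitz in the control \cite[Lemma 3.1]{LH}.
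\item With $Z$ in the drift alone, uniqueness and existence can both fail, for every $T$ and arbitrarily weak coupling. With $Z$ in the diffusion alone, uniqueness can fail if $X$ is two-dimensional (Theorem \ref{ill}). These examples are linear, with a random terminal coefficient.
\end{itemize}
In particular, if $\kappa_1Z_tdt+\kappa_2Z_tdB_t$ is added to (\ref{old}), unique solvability for all weakly coupled data survives exactly when $\kappa_2\ne0$ or $\kappa_1=0$ (Corollary \ref{dich}). We do not compute the coupling threshold, and we do not know whether the extra assumption used for existence can be dropped.

A logarithmic modulus rules out the usual contraction argument. We replace it by a bound for $\int|Z-Z'|^2/|X-X'|\,dt$ along two solutions, which allows the method of Yamada and Watanabe \cite{YW} to be used. This bound is a quantitative relative of the local time arguments of Le Gall \cite{LG} and Ouknine \cite{O}. Logarithmic rates at the exponent $1/2$ are familiar from Euler schemes \cite{GR}, and Tsuchiya \cite{Ts} applied the Yamada--Watanabe theorem to classical drift-less forward-backward equations. The idea of estimating under a probability for which $K$ vanishes comes from \cite{HJ,Li,LH}. For existence we use Krylov's theorem, as in \cite{HJPS,LS}. Our partial differential equation is degenerate, and we make it uniformly parabolic by switching rapidly between several perturbations of the diffusion vector.

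Section 2 fixes the notation and the assumptions. Section 3 contains the estimates and the proof of uniqueness, and Section 4 the proof of existence. The examples are in Section 5.

\section{Preliminaries and formulation of the problem}

Fix $T>0$ and $0<\us<\os$, and let $G(a)=\frac12(\os^2a^+-\us^2a^-)$. Let $B$ be the canonical process on $\Omega_T=C_0[0,T]$, with filtration $(\cF_t)$. The $G$-expectation $\E$, the conditional expectations $\E_t$ and the spaces $Lip(\Omega_t)$, $L_G^q$, $S_G^q$, $M_G^{r,q}$ and $M_G^q=M_G^{q,q}$ on $[0,T]$ are as in \cite{LH,P}. The norm of $M_G^{r,q}$ is $(\E[(\int_0^T|\eta_t|^rdt)^{q/r}])^{1/q}$.

We use the following standard facts \cite{DHP,P}. There is a convex, weakly compact set $\cP$ of probabilities such that, for $\xi\in L_G^1$, the map $P\mapsto E_P[\xi]$ is continuous on $\cP$ with maximum $\E[\xi]$. Under each $P\in\cP$, $B$ is a martingale, $d\langle B\rangle_t=\gamma_tdt$ with $\us^2\le\gamma\le\os^2$, and $E_P[\xi|\cF_t]\le\E_t[\xi]$. For bounded $\Gamma\in M_G^2$,
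\begin{equation}
\frac12\int_0^t\Gamma_sd\langle B\rangle_s-\int_0^tG(\Gamma_s)ds\quad\text{is a non-increasing $G$-martingale.} \label{Kform}
\end{equation}
We write $c(F)=\sup_{P\in\cP}P(F)$ and $\|\xi\|_q=\sup_{P\in\cP}(E_P[|\xi|^q])^{1/q}$. ``Quasi-surely'' (q.s.) means outside a set of capacity $c$ equal to zero.

\begin{lemma}\label{ext}
Let $K$ be a non-increasing $G$-martingale, $P\in\cP$ and $t\le T$. Then there is $Q\in\cP$ such that $Q=P$ on $\cF_t$ and $K_T=K_t$ $Q$-a.s.
\end{lemma}

\begin{proof}
The functional $\xi\mapsto E_P[\E_t[\xi]]$ on $L_G^1$ is sublinear, is at most $\E$, and vanishes at $K_T-K_t$. By the Hahn--Banach theorem it dominates a linear functional vanishing at $K_T-K_t$. The functionals $E_Q$, $Q\in\cP$, form a convex weak$^*$ compact set with support function $\E$, so this linear functional is some $E_Q$. Testing with $\pm\xi$ for $\xi\in Lip(\Omega_t)$ gives $Q=P$ on $\cF_t$.
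\end{proof}

The next result is a special case of Krylov \cite[Theorem 6.4.3]{Kr}, applied to $-e^tV$; see also \cite[Section 4.1]{LS}. Here $C_b^\infty$ means bounded together with all derivatives.

\begin{theorem}\label{krylov}
Let the symmetric matrices $\mathbf a^1,\dots,\mathbf a^N$ and the scalar $\mathbf c$ be $C_b^\infty$ functions of $(t,w,y,q)\in[0,T']\times\R^n\times\R\times\R^n$ which do not depend on $q$ for large $|q|$. Let the $\mathbf a^i$ be uniformly positive definite, and let $\varphi$ be bounded and continuous. Then
\[
\partial_tV+\max_i\operatorname{tr}\big(\mathbf a^i(t,w,V,DV)D^2V\big)+\mathbf c(t,w,V,DV)=0,\qquad V(T',\cdot)=\varphi,
\]
has a bounded continuous solution which lies in $C_b^{1+\alpha/2,2+\alpha}([0,T'']\times\R^n)$ for some $\alpha\in(0,1)$ and all $T''<T'$.
\end{theorem}

Fix $\beta>2$ and put $p=(2+\beta)/2$. An admissible control is a process $u\in M_G^{2,\beta}$ with values in a given set $U\subset\R^m$. The coefficients $b,\sigma,f:[0,T]\times\Omega_T\times\R^{3+m}\to\R$ and $\phi:\Omega_T\times\R\to\R$ are subject to some or all of the following assumptions.

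\begin{description}
\item[(H1)] For each $(x,y,z,v)$, we have $b(\cdot,x,y,z,v),f(\cdot,x,y,z,v)\in M_G^{1,\beta}$, $\sigma(\cdot,x,y,z,v)\in M_G^{2,\beta}$ and $\phi(x)\in L_G^\beta$.

\item[(H2)] There are positive constants $L_1,\dots,L_4$ such that the increments in $(x,y,z,v)$ satisfy
\begin{gather*}
|\Delta b|\vee|\Delta\sigma|\le L_1|\Delta x|+L_2(|\Delta y|+|\Delta z|)+L_4|\Delta v|,\\
|\Delta f|\le L_3|\Delta x|+L_1(|\Delta y|+|\Delta z|)+L_4|\Delta v|,\qquad|\Delta\phi|\le L_3|\Delta x|.
\end{gather*}

\item[(H3)] $L_2L_3\le\delta$, where $\delta=\delta(T,L_1,\us,\os,\beta)\in(0,1)$ is fixed in Section 3.

\item[(H4)] There is $L_5\ge0$ such that, for all arguments,
\[
|b(t,x,y,z,v)-b(t,x,y,z',v)|\le L_5|\sigma(t,x,y,z,v)-\sigma(t,x,y,z',v)|.
\]

\item[(H5)] For each $\eta>0$ there are $H\in M_G^2$ and a deterministic Borel function $h(t,z)$, $L_2$-Lipschitz in $z$ with $h(t,0)=0$, such that $|\sigma(t,0,0,z,0)-h(t,z)|\le H_t+\eta|z|$ for all $z$.
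\end{description}

Note that $\delta$ does not depend on $L_5$. Assumption (H5) holds if $\sigma$ is a deterministic function plus a random function free of $z$. It also holds if the oscillation of $\sigma$ in $z$ is bounded. Both (H4) and (H5) are automatic for (\ref{old}).

\begin{definition}
A solution of (\ref{sys}) is a quadruple $\Theta=(X,Y,Z,K)$ satisfying (\ref{sys}), where $X,Y\in S_G^2$, $Z\in M_G^2$, and $K$ is a non-increasing $G$-martingale with $K_0=0$ and $K_T\in L_G^2$.

An approximate solution is a solution, with any initial value, of the system in which errors $e^b,e^f\in M_G^{1,2}$, $e^\sigma\in M_G^2$ and $e^\phi\in L_G^2$ are added to $b,f,\sigma$ and $\phi$. Its residual is the random variable
\[
|e^\phi|+\int_0^T(|e^b_t|+|e^f_t|)dt+\Big(\int_0^T|e^\sigma_t|^2dt\Big)^{1/2}.
\]
\end{definition}

For example, the zero quadruple is an approximate solution. We denote its residual by $\cI^u$; by (H1) and (H2), $\|\cI^u\|_\beta<\infty$. We also write
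\[
|\Theta|_*=\sup_{t\le T}(|X_t|+|Y_t|+|K_t|)+\Big(\int_0^TZ_t^2dt\Big)^{1/2}.
\]

\section{Estimates and uniqueness}

In the lemmas and proofs of Sections 3 and 4 we fix a control and drop it from the notation. We also divide $(Y,Z,K)$ by $L_3$, so that $L_3=1$ and $L_2\le\delta$. Constants $C$ may differ from line to line.

Let $\Theta,\Theta'$ be approximate solutions, and let $\cE$ be the sum of their residuals. A hat denotes the difference between a quantity for $\Theta$ and the same quantity for $\Theta'$. Thus
\[
d\hat X=\hat b\,dt+\hat\sigma\,dB,\qquad d\hat Y=\hat f\,dt+\hat Z\,dB+d\hat K,
\]
where $\hat b,\hat\sigma,\hat f$ include the errors. Put $\rho_t=(\E_t[\cE^2])^{1/2}$, and let $\rho^*$ be the supremum of $\rho_t$ over rational $t$. If $\cE\in L_G^q$ with $q\ge2$, then $\rho_t^q\le\E_t[\cE^q]$, and the right side is a supermartingale under each $P\in\cP$. Hence $c(\rho^*>r)\le r^{-q}\|\cE\|_q^q$. Taking $q=2$, and then $q\in(p,\beta)$, we get
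\begin{equation}
c(\rho^*>r)\le r^{-2}\|\cE\|_2^2,\qquad\|\rho^*\|_p\le C\|\cE\|_\beta. \label{rho}
\end{equation}

\begin{lemma}\label{A}
Suppose (H1) and (H2) hold with $L_3=1$. There are $C_0\ge1$ and $\delta_1>0$, depending only on $T,L_1,\us,\os$, such that for $L_2\le\delta_1$ and each $t$,
\begin{equation}
|\hat Y_t|\le C_0(|\hat X_t|+\rho_t)\quad\text{q.s.} \label{cone}
\end{equation}
The same holds for equations on a subinterval $[t_0,T]$, with random initial values allowed and residuals computed on $[t_0,T]$.
\end{lemma}

\begin{proof}
Fix $P\in\cP$ and $t$, and take $Q$ from Lemma \ref{ext}, so that $d\hat K=-dK'\ge0$ on $[t,T]$ under $Q$. We work on the event $\{\hat Y_t>0\}$ and write $E_t=E_Q[\,\cdot\,|\cF_t]$. Let $\tau=\inf\{s\ge t:\hat Y_s\le0\}\wedge T$. Then $\hat Yd\hat K\ge0$ on $[t,\tau]$ and $0\le\hat Y_\tau\le|\hat X_\tau|+\cE$. For $s\in[t,\tau]$, It\^o's formula gives
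\[
\hat Y_s^2+\int_s^\tau\hat Z^2d\langle B\rangle\le\hat Y_\tau^2+2\int_s^\tau|\hat Y\hat f|\,dr-2\int_s^\tau\hat Y\hat Z\,dB .
\]
This inequality no longer contains $K$ or $K'$. We apply the Young, Gronwall and Burkholder--Davis--Gundy (BDG) inequalities to it and to the forward equation, as for classical equations, and obtain
\begin{gather*}
\mathsf y:=E_t\Big[\sup_{[t,\tau]}\hat Y^2+\int_t^\tau\hat Z^2ds\Big]\le C_1(\mathsf x+E_t[\cE^2]),\\
\mathsf x:=E_t\Big[\sup_{[t,\tau]}\hat X^2\Big]\le C_2(\hat X_t^2+L_2^2\,\mathsf y+E_t[\cE^2]).
\end{gather*}
Here $C_1,C_2$ depend only on $T,L_1,\us,\os$. If $2C_1C_2L_2^2\le1$, it follows that $\hat Y_t^+\le C_0(|\hat X_t|+\rho_t)$ $Q$-a.s. Both sides are $\cF_t$-measurable, so this also holds $P$-a.s. Exchanging $\Theta$ and $\Theta'$ gives (\ref{cone}). Only the equations on $[t,T]$ were used.
\end{proof}

The next lemma adapts the second estimate in \cite[Lemma 3.2]{LH}.

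\begin{lemma}\label{B}
Suppose (H1) and (H2) hold with $L_3=1$. There are $C$ and $\delta_2\in(0,\delta_1]$, depending only on $T,L_1,\us,\os,\beta$, with the following property. If $L_2\le\delta_2$, $P\in\cP$, and $K$ or $K'$ vanishes $P$-a.s., then
\begin{equation}
(E_P[|\hat\Theta|_*^p])^{1/p}\le C(|\hat X_0|+\|\cE\|_\beta). \label{lip}
\end{equation}
In particular, an approximate solution $\Theta$ with residual $\cE_0$ satisfies
\begin{equation}
\|\,|\Theta|_*\|_p\le C(|X_0|+\|\cI\|_\beta+\|\cE_0\|_\beta). \label{mom}
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\|\cE\|_\beta<\infty$. Let $S\le T$ be a stopping time up to which $\hat X$, $\hat Y$ and $\int\hat Z^2dt$ are bounded. Put
\[
\mathsf m=\sup_{t\le S}(|\hat X_t|+|\hat Y_t|)+\cE,\qquad\mathsf z=\Big(\int_0^S\hat Z^2dt\Big)^{1/2}.
\]
Under $P$ the process $\hat K$ is monotone, so its variation on $[0,S]$ is $|\hat K_S|$. The backward equation and It\^o's formula for $\hat Y^2$ give
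\[
|\hat K_S|\le C(\mathsf m+\mathsf z)+\Big|\int_0^S\hat ZdB\Big|,\qquad
\us^2\mathsf z^2\le C\mathsf m(\mathsf m+\mathsf z+|\hat K_S|)+2\Big|\int_0^S\hat Y\hat ZdB\Big|.
\]
By the BDG and Young inequalities, followed by (\ref{cone}) and (\ref{rho}),
\[
E_P[\mathsf m^p+\mathsf z^p+|\hat K_S|^p]\le CE_P[\mathsf m^p]\le CE_P\Big[\sup_{t\le S}|\hat X_t|^p\Big]+C\|\cE\|_\beta^p.
\]
The forward equation gives
\[
E_P\Big[\sup_{t\le S}|\hat X_t|^p\Big]\le C\big(|\hat X_0|^p+L_2^pE_P[\mathsf m^p+\mathsf z^p]+\|\cE\|_\beta^p\big).
\]
For small $L_2$ the middle term can be absorbed, and $S\uparrow T$ yields (\ref{lip}). For (\ref{mom}) take $\Theta'=0$, so that every $P\in\cP$ is allowed.
\end{proof}

We now fix the constant in (H3) as
\begin{equation}
\delta=\min\{\delta_2/2,\ 1/(12C_0)\}. \label{delta}
\end{equation}
To obtain an estimate under all $P\in\cP$, we use three functions depending on a parameter $\eta>0$:
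\[
R(x)=\sqrt{x^2+\eta^2},\qquad\Phi(x,y)=\frac{y^2}{R(x)},\qquad\psi(x)=\int_0^x\arsinh(r/\eta)\,dr.
\]
We have $\psi''=1/R$ and
\[
\mathcal Q(s,z):=\tfrac12(\Phi_{xx}s^2+2\Phi_{xy}sz+\Phi_{yy}z^2)=\frac1R\Big[\Big(z-\frac{xy}{R^2}s\Big)^2-\frac{y^2\eta^2}{2R^4}s^2\Big].
\]
Hence, on a set of the form $\{|y|\le c_0R(x)\}$,
\begin{equation}
|\Phi_x|\le c_0^2,\qquad|\Phi_y|\le2c_0,\qquad\frac{z^2/2-c_0^2s^2}{R}\le\mathcal Q(s,z)\le\frac{(|z|+c_0|s|)^2}{R}. \label{Phi}
\end{equation}

\begin{lemma}\label{C}
Suppose (H1)--(H4) hold with $L_3=1$. Let $X_0=X_0'$, $\|\,|\Theta|_*\|_2\vee\|\,|\Theta'|_*\|_2\le N$ and $\|\cE\|_2\le\varepsilon$, where $0<\varepsilon\le1/3$. Then
\begin{equation}
c\Big(\sup_{t\le T}|X_t-X_t'|\ge\ell\Big)\le C(\ell\,|\log\varepsilon|)^{-1/2}\quad\text{for all }\ell\in(0,1], \label{log}
\end{equation}
where $C$ depends only on $T,L_1,L_5,\us,\os$ and $N$.
\end{lemma}

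\begin{proof}
Fix $P\in\cP$. Take $\eta=\sqrt\varepsilon$ and $c_0=2C_0$, and write $R_t=R(\hat X_t)$. Let $\tau$ be the minimum of $T$ and the first time at which
\[
|\hat Y_t|\ge c_0R_t\qquad\text{or}\qquad\int_0^t|\hat e^b|ds+\Big(\int_0^t|\hat e^\sigma|^2ds\Big)^{1/2}\ge\eta.
\]
By (\ref{cone}), $|\hat Y_0|<c_0R_0$, and $|\hat Y|<c_0R$ throughout $[0,T]$ on the event $\{\rho^*\le\eta\}$. So $P(\tau<T)\le2\varepsilon$, by (\ref{rho}) and Chebyshev's inequality. On $[0,\tau]$ we have $|\hat Y|\le c_0R$, and (H2) and (H4) give
\begin{equation}
|\hat\sigma|\le CR+\delta|\hat Z|+|\hat e^\sigma|,\qquad|\hat b|\le L_5|\hat\sigma|+C(R+|\hat e^\sigma|+|\hat e^b|). \label{sb}
\end{equation}

\emph{Step 1: removing the drift.} Let $\mu$ be $\hat b/\hat\sigma$ truncated to $[-L_5,L_5]$, with $\mu=0$ where $\hat\sigma=0$. Then $\alpha=\hat b-\mu\hat\sigma$ satisfies $|\alpha|\le C(R+|\hat e^\sigma|+|\hat e^b|)$ on $[0,\tau]$. Let $dQ=D\,dP$, where $D$ is the stochastic exponential of $-\int\mu\gamma^{-1}dB$ at time $T$. Then $E_P[D^2+D^{-1}]\le C$, and $\tilde B=B+\int\mu\,dt$ is a $Q$-martingale. Moreover,
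\[
d\hat X=\alpha\,dt+\hat\sigma\,d\tilde B,\qquad d\hat Y=(\hat f-\mu\hat Z)dt+\hat Z\,d\tilde B+d\hat K,
\]
and $E_Q[|\Theta|_*+|\Theta'|_*+\cE]\le C$ by the Cauchy--Schwarz inequality.

\emph{Step 2: the weighted estimate.} By (\ref{delta}), $3c_0^2\delta^2\le1/4$. So (\ref{Phi}) and (\ref{sb}) give, on $[0,\tau]$,
\[
\mathcal Q(\hat\sigma,\hat Z)\ge\frac{\hat Z^2}{4R}-CR-C\frac{|\hat e^\sigma|^2}{\eta}.
\]
Apply It\^o's formula to $\Phi(\hat X,\hat Y)$ on $[0,\tau]$. The first derivatives of $\Phi$ are bounded there, and $0\le\Phi\le c_0^2R$. Therefore
\[
E_Q\int_0^\tau\mathcal Q(\hat\sigma,\hat Z)\,d\langle B\rangle\le CE_Q\Big[R_\tau+\int_0^\tau(|\alpha|+|\hat f-\mu\hat Z|)dt+|K_T|+|K_T'|\Big]\le C.
\]
Since $\int_0^\tau|\hat e^\sigma|^2dt\le\eta^2$, we obtain, with $C$ independent of $\eta$,
\begin{equation}
E_Q\int_0^\tau\frac{\hat Z_t^2+\hat\sigma_t^2}{R_t}\,dt\le C. \label{key}
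\end{equation}

\emph{Step 3: the Yamada--Watanabe argument.} Put $\Lambda=\arsinh(1/\eta)\ge\frac12|\log\varepsilon|$. Then $|\psi'|\le\Lambda$ on $[-1,1]$ and $\Lambda\sqrt\eta\le C$. For $|x|\ge2\sqrt\eta$ we have $\psi(x)\ge\frac12|x|\arsinh(\eta^{-1/2})\ge\Lambda|x|/4$. Hence $\Lambda R\le4\psi+C$ on $\R$.

Let $S=\tau\wedge\inf\{t:|\hat X_t|\ge\ell\}$. By It\^o's formula and (\ref{key}),
\[
E_Q[\psi(\hat X_{S\wedge t})]\le\Lambda E_Q\int_0^{S\wedge t}|\alpha|ds+C\le C+C\int_0^tE_Q[\psi(\hat X_{S\wedge s})]ds.
\]
Gronwall's inequality gives $\Lambda E_Q[|\hat X_S|]\le C$. So the event $F=\{\sup_{t\le\tau}|\hat X_t|\ge\ell\}$ satisfies $Q(F)\le C/(\ell\Lambda)$. Finally, $P(F)\le(E_P[D^{-1}]\,Q(F))^{1/2}$. Adding $P(\tau<T)\le2\varepsilon$ proves (\ref{log}).
\end{proof}

\begin{theorem}\label{main1}
Suppose (H1)--(H3) hold. Let $\Theta,\Theta'$ be solutions of (\ref{sys}) for admissible controls $u,u'$.
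\begin{description}
\item[(i)] We have $|Y_0-Y_0'|\le C\|u-u'\|_{M_G^2}$. For every $P\in\cP$ with $E_P[K_T]=0$,
\[
E_P[|\Theta-\Theta'|_*^p]\le C\|u-u'\|^p_{M_G^{2,\beta}}.
\]
Here $C$ depends only on $T,\us,\os,\beta,L_1,\dots,L_4$.
\item[(ii)] Suppose also that (H4) holds. If $\|u-u'\|_{M_G^2}\le\varepsilon$ with $0<\varepsilon\le1/3$, then (\ref{log}) holds, with $C$ depending in addition on $L_5$ and on a bound for $|x_0|+\|\cI^u\|_\beta+\|\cI^{u'}\|_\beta$. For each admissible control, (\ref{sys}) has at most one solution.
\end{description}
\end{theorem}

\begin{proof}
The quadruple $\Theta'$ is an approximate solution for the control $u$, with residual at most $C(\int_0^T|u-u'|^2dt)^{1/2}$. So (i) follows from (\ref{cone}) at $t=0$ and from (\ref{lip}). For small $\varepsilon$, the estimate in (ii) follows from (\ref{mom}) and Lemma \ref{C}; for the remaining $\varepsilon$ it is trivial. If $u=u'$, letting $\varepsilon\downarrow0$ gives $X=X'$. Then $Y=Y'$ by (\ref{cone}), and the backward equation gives $Z=Z'$ and $K=K'$.
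\end{proof}

By (i), even without (H4), all solutions for a given control have the same cost and the same set $\cP^*=\{P\in\cP:E_P[K_T]=0\}$, and they coincide under every $P\in\cP^*$. Non-uniqueness can only be seen under the other probabilities.

\section{Existence}

We first construct approximate solutions for smooth coefficients whose randomness is finite-dimensional.

\begin{proposition}\label{smooth}
Let $g\in C^\infty([0,T];\R^d)$ and $\Xi_t=\int_0^tg\,dB$. Let $\tilde b,\tilde\sigma,\tilde f$ be $C_b^\infty$ functions of $(t,\xi,x,y,z)$, and let $\tilde\phi$ be a $C_b^\infty$ function of $(\xi,x)$. Suppose that they satisfy (H2) with $L_3=1$ and $L_2=2\delta$, and that $g,\tilde b,\tilde\sigma,\tilde f$ vanish for $t$ near $T$. Let $\Lambda>0$ bound $|g|$, $|\tilde\sigma(t,\xi,x,y,0)|$ and the four Lipschitz constants in $\xi$.

Then there is $M=M(\Lambda,T,C_0)$ such that, for every $\varepsilon>0$, the system with coefficients $(\tilde b,\tilde\sigma,\tilde f)(t,\Xi_t,\cdot)$ and $\tilde\phi(\Xi_T,\cdot)$ has an approximate solution with $X_0=x_0$, $|Z|\le M$ and residual at most $\varepsilon$ in $\|\cdot\|_\beta$.
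\end{proposition}

\begin{proof}
\emph{Step 1: a uniformly parabolic equation.} Extend $g,\tilde b,\tilde\sigma,\tilde f$ by zero to $[0,T+1]$. Put $n=d+1$ and $w=(\xi,x)\in\R^n$. Fix $\nu\in(0,1]$, and let $r_1,\dots,r_{2n}$ be the vectors $\pm\nu\mathbf e_i$, where $(\mathbf e_i)$ is the standard basis. Set
\begin{gather*}
\Sigma_j(t,w,y,z)=(g(t),\tilde\sigma(t,w,y,z))+r_j,\qquad\Lambda'=(1+2T+\sqrt T)\Lambda,\\
O=\{q=(q',q_n)\in\R^d\times\R:\ |q'|\le C_0\Lambda',\ |q_n|\le C_0\}.
\end{gather*}
Choose a smooth map $\pi:\R^n\to3O$ which is the identity on $2O$ and vanishes outside $3O$. Since $3C_0\cdot2\delta\le1/2$, the equation
\begin{equation}
z=\pi(q)\cdot\Sigma_j(t,w,y,z) \label{fix}
\end{equation}
has a unique solution $z=\zeta_j(t,w,y,q)$. It is of class $C_b^\infty$ and vanishes for $q\notin3O$. With $z=\zeta_j$ inserted in $\Sigma_j,\tilde b,\tilde f$, define
\[
F_j(t,w,y,q,\mathbf A)=G(\Sigma_j^\top\mathbf A\Sigma_j)+\tilde b\,\pi_n(q)-\tilde f,\qquad\bar F=\frac1{2n}\sum_{j=1}^{2n}F_j.
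\]
The second order part of $\bar F$ is the maximum of $\frac1{4n}\sum_j\gamma_j\Sigma_j^\top\mathbf A\Sigma_j$ over $(\gamma_j)\in\{\us^2,\os^2\}^{2n}$.

We check uniform ellipticity. The two vectors $\Sigma_j$ belonging to $\pm\nu\mathbf e_i$ differ by $\mathbf d_i=2\nu\mathbf e_i+s_i\mathbf e_n$, with $s_i$ bounded. By (\ref{fix}), $|s_n|\le2\delta|\pi(q)\cdot\mathbf d_n|\le\frac12|2\nu+s_n|$, so $|2\nu+s_n|\ge\nu$. Thus $(\mathbf d_1,\dots,\mathbf d_n)$ is a bounded triangular matrix whose determinant has modulus at least $\nu^n$. It follows that $\sum_j\Sigma_j\Sigma_j^\top\ge\frac12\sum_i\mathbf d_i\mathbf d_i^\top$ is uniformly positive definite.

Theorem \ref{krylov} gives a solution of
\[
\partial_tV+\bar F(t,w,V,DV,D^2V)=0,\qquad V(T+1,\cdot)=\tilde\phi,
\]
with $V\in C_b^{1+\alpha/2,2+\alpha}([0,T]\times\R^n)$. On $[T,T+1]$ the equation reads $\partial_tV+n^{-1}\nu^2\sum_iG(V_{w_iw_i})=0$. We compare $V$ there with its translates and with $\tilde\phi\pm C\nu^2(T+1-t)$, using the maximum principle. This shows that $V(T,\cdot)$ is $\Lambda$-Lipschitz in $\xi$ and $1$-Lipschitz in $x$, and that $|V(T,\cdot)-\tilde\phi|\le C\nu^2$ with $C$ independent of $\nu$. In particular, $DV(T,\cdot)$ takes values in $O$.

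\emph{Step 2: switching.} Suppose that $DV\in2O$ on $[t_0,T]\times\R^n$. Divide $[t_0,T]$ into $k$ equal periods and each period into $2n$ equal parts. Let $j(t)=j$ on the $j$th part of every period. For $w_0\in\R^n$, let $W=(\Xi',X)$ solve
\[
dW_t=\tilde b\,\mathbf e_n\,dt+\Sigma_{j(t)}\,dB_t,\qquad W_{t_0}=w_0,
\]
where the coefficients are evaluated at $w=W_t$, $y=V(t,W_t)$ and
\[
z=Z_t:=\zeta_{j(t)}\big(t,W_t,V(t,W_t),DV(t,W_t)\big).
\]
This is a forward equation with bounded coefficients, Lipschitz in $W$. By (\ref{fix}), $Z=DV\cdot\Sigma_{j(t)}$. Define $K$ by (\ref{Kform}) with $\Gamma=\Sigma_{j(t)}^\top D^2V\,\Sigma_{j(t)}$ on $[t_0,T]$. It\^o's formula gives
\[
dV(t,W_t)=\tilde f\,dt+Z_tdB_t+dK_t+d\Delta_t,\qquad\Delta_t=\int_{t_0}^t(F_{j(s)}-\bar F)\,ds.
\]
Evaluated along $V$, the functions $F_j-\bar F$ are bounded and H\"older continuous in $(t,w)$, and their sum over $j$ is zero. Also $\|W_t-W_s\|_\beta\le C|t-s|^{1/2}$ uniformly in $k$. So each full period contributes $o(1/k)$ to $\Delta$ in $\|\cdot\|_\beta$, uniformly, and an incomplete period contributes $O(1/k)$. Hence $\|\sup_t|\Delta_t|\|_\beta\to0$ as $k\to\infty$.

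Put $Y_t=V(t,W_t)-\Delta_t$. Then $(X,Y,Z,K)$ is an approximate solution on $[t_0,T]$, with residual at most $C\sup_t|\Delta_t|$, for the coefficients
\begin{equation}
\tilde b(t,\Xi_t',\cdot),\quad\tilde\sigma(t,\Xi_t',\cdot)+r_{j(t)}\cdot\mathbf e_n,\quad\tilde f(t,\Xi_t',\cdot),\quad V(T,\Xi_T',\cdot). \label{aux}
\end{equation}

\emph{Step 3: the gradient bound.} Carry out Step 2 from two points $(\xi_1,x_1)$ and $(\xi_2,x_2)$. The two processes $\Xi'$ differ by the constant $\xi_1-\xi_2$. So the second quadruple is an approximate solution for the coefficients (\ref{aux}) of the first, with additional residual at most $\Lambda'|\xi_1-\xi_2|$. Applying Lemma \ref{A} at time $t_0$ and letting $k\to\infty$, we get
\[
|V(t_0,\xi_1,x_1)-V(t_0,\xi_2,x_2)|\le C_0(|x_1-x_2|+\Lambda'|\xi_1-\xi_2|).
\]
Thus, if $DV\in2O$ on $[t_0,T]\times\R^n$, then $DV\in O$ there. Since $DV$ is uniformly continuous and $DV(T,\cdot)\in O$, it follows that $DV\in O$ on $[0,T]\times\R^n$.

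We may therefore take $t_0=0$ and $w_0=(0,x_0)$. Then
\[
|Z|\le C_0\Lambda'(\Lambda+1)+C_0(\Lambda+1+2\delta|Z|),
\]
so $|Z|\le M:=2C_0(\Lambda'+1)(\Lambda+1)$. Finally, $\|\sup_t|\Xi_t'-\Xi_t|\|_\beta\le C\nu$. So replacing (\ref{aux}) by the coefficients in the statement adds at most $C\nu$ to the norm of the residual, with $C$ independent of $\nu$ and $k$. Choose first $\nu$ small and then $k$ large.
\end{proof}

\begin{theorem}\label{main2}
Suppose (H1)--(H5) hold. Then for every admissible control the system (\ref{sys}) has a unique solution $\Theta$, and $\|\,|\Theta|_*\|_p<\infty$.
\end{theorem}

\begin{proof}
By Theorem \ref{main1} and (\ref{mom}), only existence remains to be proved. Write $\theta=(x,y,z)$, and let $[\,\cdot\,]_k$ denote truncation of each coordinate to $[-k,k]$.

\emph{Step 1: smoothing the coefficients.} For each $k\ge1$ there are $g,\tilde b,\tilde\sigma,\tilde f,\tilde\phi$ as in Proposition \ref{smooth}, even with $L_2=\delta$, such that
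\begin{equation}
\Big\|\,\omega^\phi+\int_0^T(\omega^b_t+\omega^f_t)dt+\Big(\int_0^T|\omega_t^\sigma|^2dt\Big)^{1/2}\Big\|_\beta\le\frac1k. \label{appr}
\end{equation}
Here $\omega_t^b=\sup_\theta|\tilde b(t,\Xi_t,\theta)-b(t,[\theta]_k)|$, and the other terms are defined in the same way.

Indeed, take a fine finite net $(\theta_i)$ of $[-k,k]^3$, and approximate each $b(\cdot,\theta_i)$ in $M_G^{1,\beta}$ by a simple process. Do the same for the other coefficients. The simple processes have the form $b_i(t,\Xi_t)$, with $b_i$ bounded, Lipschitz in $\xi$ and piecewise constant in $t$, for a common $g=(I_{[0,s_1)},\dots,I_{[0,s_d)})$. Put $|\theta|_b=L_1|x|+\delta|y|+\delta|z|$. The function
\[
\min_i\big\{b_i(t,\xi)+|[\theta]_k-\theta_i|_b\big\}
\]
is bounded and has the required Lipschitz constants. At $\xi=\Xi_t$ it differs from $b(t,[\theta]_k)$ by at most $\max_i|b_i(t,\Xi_t)-b(t,\theta_i)|$ plus twice the mesh of the net. Treat $\sigma,f,\phi$ likewise. Then mollify in all variables, cut off near $t=T$, and approximate $g$ in $L^2(0,T)$ by a smooth function vanishing near $T$. These operations preserve the Lipschitz bounds and add arbitrarily small errors.

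\emph{Step 2: approximate solutions.} Fix $\eta>0$. By (H2) and (H5), after adding $L_4|u|$ to $H$,
\begin{equation}
|\sigma(t,\theta)-h(t,z)|\le H_t+C(|x|+|y|)+\eta|z|. \label{hh}
\end{equation}
Let $\Lambda$ and $M$ be the constants of Proposition \ref{smooth} for the functions in Step 1. Put $h_k(t,z)=h(t,z)-h(t,[z]_k)$, which is $\delta$-Lipschitz in $z$. Choose $\tilde h(t,z)\in C_b^\infty$, $\delta$-Lipschitz in $z$ and vanishing for $z=0$ and for $t$ near $T$, such that
\[
\int_0^T\sup_{|z|\le M}|\tilde h(t,z)-h_k(t,z)|^2dt\le k^{-2}.
\]
The constants $\Lambda$ and $M$ remain valid when $\tilde\sigma$ is replaced by $\tilde\sigma+\tilde h$. For these coefficients, Proposition \ref{smooth} with $\varepsilon=1/k$ gives a quadruple $\Theta$ with $|Z|\le M$. By (\ref{mom}) and (\ref{appr}), $\|\,|\Theta|_*\|_p\le N$, where $N$ is independent of $k$ and $\eta$.

We now regard $\Theta$ as an approximate solution of (\ref{sys}). Let $\theta_t=(X_t,Y_t,Z_t)$ and $F=\{t:\theta_t\ne[\theta_t]_k\}$. The Lebesgue measure of $F$ is at most $T\wedge(C|\Theta|_*^2/k^2)$. By (\ref{hh}), applied at $\theta_t$ and at $[\theta_t]_k$,
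\[
|\sigma(t,\theta_t)-\sigma(t,[\theta_t]_k)-h_k(t,Z_t)|\le2\big(H_t+C|X_t|+C|Y_t|+\eta|Z_t|\big)I_F(t).
\]
The truncation errors in $b$ and $f$ are at most $C|\theta_t|I_F(t)$, and the one in $\phi$ is at most $(|X_T|-k)^+$. Hence, apart from terms of total norm at most $3/k$, the residual is bounded by
\[
C|\Theta|_*\Big(1\wedge\frac{|\Theta|_*}k\Big)+2\Big(\int_FH_t^2dt\Big)^{1/2}+2\eta|\Theta|_*.
\]
As $k\to\infty$, the first term tends to $0$ in $\|\cdot\|_2$ because $p>2$. So does the second, because $H$ is a limit in $M_G^2$ of bounded processes. The third has norm at most $2\eta N$. Since $\eta$ is arbitrary, (\ref{sys}) has approximate solutions $\Theta^i$ with $X_0^i=x_0$ and $\|\,|\Theta^i|_*\|_p\le N$, whose residuals tend to $0$ in $\|\cdot\|_2$.

\emph{Step 3: convergence.} By Lemma \ref{C}, $\sup_t|X_t^i-X_t^j|\to0$ in capacity as $i,j\to\infty$. By (\ref{cone}) and (\ref{rho}), the same holds for $Y^i-Y^j$. Since $p>2$, both sequences are Cauchy in $S_G^2$. It\^o's formula for $(Y^i-Y^j)^2$ gives
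\[
\|Z^i-Z^j\|_{M_G^2}^2\le C\big\|\sup_t|Y_t^i-Y_t^j|\big\|_2\longrightarrow0.
\]
By the backward equation, $\|\sup_t|K_t^i-K_t^j|\|_2\to0$ as well. The limit of $K^i$ is a non-increasing $G$-martingale, because $\E_t$ is continuous on $L_G^2$. By (H2), the limit of $\Theta^i$ solves (\ref{sys}).
\end{proof}

\section{Sharpness and counterexamples}

In this section $U=\R$, $t_1=T/3$, $t_2=2T/3$ and
\[
A_t=\frac{\langle B\rangle_t-\us^2t}{\os^2-\us^2}.
\]
The paths of $A$ are q.s. non-decreasing and $1$-Lipschitz. By (\ref{Kform}), $-\int k\,dA$ is a non-increasing $G$-martingale for every bounded non-negative $k\in M_G^2$. For $s\in[0,1]$, let $P^s\in\cP$ be the Gaussian law under which $dA_t=s\,dt$ on $[0,t_1]$ and $dA_t=dt$ on $[t_1,T]$. The map $s\mapsto P^s$ is weakly continuous.

We first show that the logarithm in (\ref{log}) cannot be improved. Let $0<\kappa\le\delta$ and $\lambda=8\os^2$. For $a\in L_G^\beta$ with $|a|\le1$, consider the linear system
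\begin{equation}
dX_t=\kappa Z_tdB_t,\quad dY_t=-u_tdt+Z_tdB_t+dK_t,\quad X_0=0,\quad Y_T=aX_T-\lambda A_T. \label{ex1}
\end{equation}
It satisfies (H1)--(H5) with constants independent of $a$. Denote its forward state by $X^u$. For $u=0$ the solution is $(0,-\lambda A,0,-\lambda A)$.

\begin{theorem}\label{sharp}
Let $c_1=\min\{1,\os^2T/48\}$.
\begin{description}
\item[(i)] For each $\varepsilon\in(0,1/3]$ there are $a\in L_G^\beta$ with $|a|\le1$ and an admissible control with $|u|\le3\varepsilon/T$ such that
\[
c\Big(\sup_t|X_t^u-X_t^0|\ge\frac{c_1\kappa^2}{|\log\varepsilon|}\Big)\ge\frac12.
\]
\item[(ii)] There are a single such $a$ and admissible controls with $|u^n|\le3e^{-n}/T$ such that
\[
c\Big(\sup_t|X_t^{u^n}-X_t^0|\ge c_1\kappa^2n^{-2}\Big)\ge\frac12\quad\text{for all }n\ge2.
\]
In particular, the map $u\mapsto X^u\in S_G^2$ is not H\"older continuous at $0$.
\end{description}
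\end{theorem}

\begin{proof}
(i) We use $R,\Phi,\psi$ with $\eta=\varepsilon$. Let $x=y=0$ on $[0,t_1]$. On $[t_1,t_2]$, solve the Lipschitz forward system
\[
dx=\kappa z\,dB,\qquad dy=z\,dB-\lambda g\,dA,
\]
where $g$ is $y/R(x)$ truncated to $[-1,1]$ and $z=\sqrt{R(x)}\,(1-g^2)$. On an interval where $|y|>R(x)$, the process $x$ would be constant and $|y|$ non-increasing. Hence $|y|\le R(x)$ q.s. Set $z=g=0$ outside $[t_1,t_2]$, and put
\[
a=\frac{x_{t_2}y_{t_2}}{R(x_{t_2})^2},\qquad u_t=\frac3T\,\frac{\varepsilon^2y_{t_2}}{R(x_{t_2})^2}\,I_{[t_2,T]}(t).
\]
Then $|a|\le1$ and $|u|\le3\varepsilon/T$. Continue on $[t_2,T]$ by $dx=0$ and $dy=-u\,dt$, so that $y_T=ax_T$. The quadruple $(x,\,y-\lambda A,\,z,\,-\lambda\int(1+g)dA)$ solves (\ref{ex1}), and so $X^u=x$.

We work under any $P^s$, with expectation $E$. Let $\ell=c_1\kappa^2/|\log\varepsilon|\le1$ and $\tau=\inf\{t:|x_t|\ge\ell\}\wedge t_2$. Since $z^2\le R(x)$, It\^o's formula and (\ref{Phi}) with $c_0=1$ give
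\[
0\le E[\Phi(x_\tau,y_\tau)]\le E\int_{t_1}^\tau(4\os^2-2\lambda g^2)\,dt.
\]
Thus $E\int_{t_1}^\tau g^2dt\le\frac14E[\tau-t_1]$. Using $(1-g^2)^2\ge1-2g^2$, we get
\[
E[\psi(x_\tau)]=\frac{\kappa^2\os^2}2E\int_{t_1}^\tau(1-g^2)^2dt\ge\frac{\kappa^2\os^2}4E[\tau-t_1]\ge\frac{\kappa^2\os^2T}{12}P^s\Big(\sup_t|x_t|<\ell\Big).
\]
On the other hand, $\psi(x_\tau)\le\ell\arsinh(1/\varepsilon)\le2c_1\kappa^2$. So the last probability is at most $1/2$.

(ii) Apply the construction with $\kappa/n$ in place of $\kappa$ and with $\varepsilon=e^{-n}$. Denote the resulting objects by $x^n,y^n,z^n,g^n,a_n,\bar u^n$. Choose Lipschitz functions $\chi_n,\bar\chi_n:\R\to[0,1]$ such that $\chi_n(t_1/n)=1$, $\bar\chi_n=1$ on the support of $\chi_n$, and the $\bar\chi_n$ have disjoint supports. Evaluate all of them at $A_{t_1}$. The series $a=\sum_{n\ge2}\bar\chi_na_n/n$ converges uniformly, and $|a|\le1$. For the control $u^n=\chi_n\bar u^n$, the solution of (\ref{ex1}) is
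\[
\Big(n\chi_nx^n,\ \chi_ny^n-\lambda A,\ \chi_nz^n,\ -\lambda\int(1+\chi_ng^n)dA\Big).
\]
Under $P^{1/n}$ we have $\chi_n=1$, so the bound proved in (i) gives the claim.
\end{proof}

We turn to ill-posedness. The next lemma builds a perturbation $(x,y)$ which leaves zero as soon as the volatility exceeds $\us$ after time $t_1$. An integral with respect to $A$ keeps $y$ much smaller than $x$.

To treat two examples at once, let $d\vartheta_t=\cos\vartheta_t\,dB_t$ with $\vartheta_0=0$. The points $\pm\pi/2$ are zeros of the Lipschitz coefficient, so they are not reached. Hence $m_t=\min_{s\le t}\cos\vartheta_s$ lies in $(0,1]$. Let $\Pi$ be either of the processes
\[
\Pi_t=t\qquad\text{or}\qquad\Pi_t=\us^{-2}\int_0^t\cos\vartheta_s\,d\langle B\rangle_s.
\]
In both cases $d\Pi_t\ge m_t\,dt$.

\begin{lemma}\label{D}
For each $\epsilon>0$ there are $z,k\in M_G^2$, vanishing on $[0,t_1]$, with $0\le z\le1$ and $|k|\le1$, and there is $a_0\in L_G^\beta$ with $|a_0|\le\epsilon$, such that the processes
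\[
x_t=\int_0^tz\,d\Pi,\qquad y_t=\int_0^tz\,dB+\int_0^tk\,dA
\]
have the following properties q.s.: $y_T=a_0x_T$, and $x_t>0$ whenever $A_t>A_{t_1}$.
\end{lemma}

\begin{proof}
\emph{Step 1: one scale.} Put $\bar A_t=A_{t\vee t_1}-A_{t_1}$, also for $t<0$. For $n\ge1$ let
\[
h_n=2^{-9n},\qquad A_t^n=(\bar A_t-2^{-n})^+,\qquad z_t^n=2^{-8n}\,\frac{A_t^n-A_{t-h_n}^n}{h_n}\in[0,2^{-8n}],
\]
and let $dy^n=z^ndB-h_n^{-1}y^nd\bar A$ with $y_0^n=0$. Then $y_t^n=0$ as long as $\bar A_t\le2^{-n}$.

Write $h=h_n$ and $M=2^{8n}\int z^ndB$. For $s\le t$,
\[
\langle M\rangle_t-\langle M\rangle_s\le\os^2\int_s^t\frac{A_r^n-A_{r-h}^n}h\,dr\le\os^2(\bar A_t-\bar A_s+h).
\]
Under each $P\in\cP$, $M$ is a time-changed Brownian motion with $\langle M\rangle_T\le\os^2T$. Hence $|M_t-M_s|\le N_n(\bar A_t-\bar A_s+h)^{1/3}$ for a random variable $N_n$ with $E_P[N_n^2]\le C$, uniformly in $n$ and $P$. By variation of constants,
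\[
2^{8n}y_t^n=e^{-\bar A_t/h}M_t+\int_0^th^{-1}e^{-(\bar A_t-\bar A_s)/h}(M_t-M_s)\,d\bar A_s.
\]
The right side has modulus at most $3N_nh^{1/3}$. Therefore
\begin{equation}
\big\|\sup_t|y_t^n|\big\|_2\le C2^{-11n}. \label{yn}
\end{equation}

\emph{Step 2: all scales.} Let $b_0=\max\{1,2^{11}/\epsilon\}$ and
\[
\bar z=\sum_nz^n,\qquad\bar y=\sum_ny^n,\qquad\bar k=-\sum_n2^{9n}y^n,\qquad S_t=b_0\sum_n2^{10n}\max_{s\le t}|y_s^n|.
\]
By (\ref{yn}), these series converge in $\|\cdot\|_2$ and q.s., uniformly in $t$. We have $d\bar y=\bar z\,dB+\bar k\,dA$. Put $\bar x=\int\bar z\,d\Pi$.

Suppose that $S_t\le m_t$. Then $|y_t^n|\le b_0^{-1}m_t2^{-10n}$ for all $n$, so $|\bar k_t|\le1$. If $\bar A_t>0$, let $j\ge1$ be the least integer with $2^{-j}<\bar A_t$. Only the terms with $n\ge j$ contribute to $\bar y_t$, so $|\bar y_t|\le2b_0^{-1}m_t2^{-10j}$. Using the single term $n=j+1$ in $\bar z$, we get
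\[
\bar x_t\ge m_t2^{-8n}A_{t-h_n}^n\ge m_t2^{-8n}(2^{-n}-h_n)\ge m_t2^{-9j-10}.
\]
This lower bound does not require $S_t\le m_t$. We conclude that
\begin{equation}
|\bar y_t|\le\epsilon\,(\bar A_T\wedge1)\,\bar x_t\qquad\text{whenever }S_t\le m_t. \label{ratio}
\end{equation}

\emph{Step 3: a continuous cut-off.} The process $\chi=(m-S)^+\in M_G^2$ is continuous and non-increasing, with values in $[0,1]$. Put $z=\chi\bar z$ and $k=\chi\bar k$. Integration by parts gives
\[
x_T=\chi_T\bar x_T-\int_0^T\bar x\,d\chi,\qquad y_T=\chi_T\bar y_T-\int_0^T\bar y\,d\chi.
\]
Only times with $S_t\le m_t$ contribute, so (\ref{ratio}) yields $|y_T|\le\epsilon(\bar A_T\wedge1)x_T$. At the last zero of $\bar A$ we have $S=0$ and hence $\chi>0$, while $\bar x$ is positive at all later times. So $x_t>0$ whenever $\bar A_t>0$.

Let $a_0=y_T/x_T$ on $\{x_T>0\}$ and $a_0=0$ elsewhere. Then $|a_0|\le\epsilon$ and
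\[
\Big|a_0-\frac{y_T}{x_T+1/i}\Big|\le\xi_i:=\frac{\epsilon(\bar A_T\wedge1)}{1+ix_T}.
\]
The variables $\xi_i\in L_G^1$ decrease to $0$ q.s. By Dini's theorem on the compact set $\cP$, $\E[\xi_i]\to0$. So $a_0\in L_G^1$. Being bounded, it belongs to $L_G^\beta$.
\end{proof}

\begin{theorem}\label{ill}
Let $\kappa>0$ and $L_3>0$ be arbitrary, and let the backward equation be $dY_t=Z_tdB_t+dK_t$. In each of the following cases there is $a\in L_G^\beta$ with $|a|\le L_3$ for which the assertion holds.
\begin{description}
\item[(i)] The system with $dX_t=\kappa Z_tdt$, $X_0=0$ and $Y_T=aX_T-A_T$ has a continuum of solutions.
\item[(ii)] Let $\bar u_t=(A_{t_1/2}-t_1/4)I_{[t_1/2,t_1)}(t)$. For every $\varepsilon>0$, the system with
\[
dX_t=\big(\kappa I_{[t_1,T]}(t)Z_t+u_t\big)dt,\qquad X_0=0,\qquad Y_T=aX_T-A_T
\]
has no solution for the control $u=\varepsilon\bar u$.
\item[(iii)] The drift-less system with two-dimensional forward state
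\begin{gather*}
dX_t^1=\kappa Z_tdB_t,\qquad dX_t^2=(X_t^1\cos\vartheta_t+\kappa\vartheta_tZ_t)dB_t,\\
X_0=0,\qquad Y_T=a(\vartheta_TX_T^1-X_T^2)-A_T
\end{gather*}
has a continuum of solutions.
\end{description}
\end{theorem}

\begin{proof}
Decreasing $L_3$, we may assume $\kappa L_3\le\delta$.

(i) Apply Lemma \ref{D} with $\Pi_t=t$ and $\epsilon=\kappa L_3$, and put $a=a_0/\kappa$. For each $r\in[-1,1]$,
\begin{equation}
\Theta^r=\Big(r\kappa x,\ ry-A,\ rz,\ -\int(1-rk)\,dA\Big) \label{family}
\end{equation}
is a solution. These solutions are distinct, because $x_T>0$ under $P^1$.

(ii) Take the same $a$, and suppose that $\Theta$ is a solution. On $[t_1,T]$ it satisfies the same equations as each $\Theta^r$. By Lemma \ref{A} and continuity in $(t,r)$, q.s.
\begin{equation}
|Y_t+A_t-ry_t|\le C|X_t-r\kappa x_t|\qquad\text{for all }t\in[t_1,T],\ r\in[-1,1]. \label{funnel}
\end{equation}
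We work under $P^s$. Then $x_t>0$ for $t>t_1$, so $r_t=X_t/(\kappa x_t)$ is locally absolutely continuous on $(t_1,T]$, with
\[
\dot r_t=(Z_t-r_tz_t)/x_t.
\]
By (\ref{funnel}), the semimartingale $Y_t+A_t-r_ty_t$ vanishes on $\{t:|r_t|<1\}$. Its quadratic variation has density $(Z_t-r_tz_t)^2\gamma_t$ and does not charge its zero set. Hence $\dot r_t=0$ a.e. on $\{|r_t|<1\}$. It follows that the truncation of $r_t$ to $[-1,1]$ is constant on $(t_1,T]$.

Under $P^s$ we have $X_{t_1}=\varepsilon(s-\frac12)t_1^2/4$ and $x_{t_1}=0$. If $s>1/2$, then $r_t\to+\infty$ as $t\downarrow t_1$, and therefore $X_T\ge\kappa x_T$. If $s<1/2$, then likewise $X_T\le-\kappa x_T$. Since $X_T,x_T\in L_G^1$, their expectations under $P^s$ are continuous in $s$. Letting $s\to1/2$ from both sides gives
\[
\kappa E_{P^{1/2}}[x_T]\le E_{P^{1/2}}[X_T]\le-\kappa E_{P^{1/2}}[x_T].
\]
This is impossible, because $x_T>0$ under $P^{1/2}$.

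(iii) Apply Lemma \ref{D} with the second choice of $\Pi$ and $\epsilon=\kappa\us^2L_3$, and put $a=a_0/(\kappa\us^2)$. For any $Z\in M_G^2$, the forward equations and It\^o's formula give
\[
\vartheta_TX_T^1-X_T^2=\kappa\us^2\int_0^TZ\,d\Pi.
\]
So, for each $r\in[-1,1]$, the last three components of (\ref{family}), together with the corresponding $(X^1,X^2)$, form a solution. These solutions are distinct, because $z\ne0$ in $M_G^2$.
\end{proof}

Additive noise does not remove these examples. Replacing $X$ by $X+B$ in (i) gives the same conclusion for $dX_t=\kappa Z_tdt+dB_t$ and $Y_T=a(X_T-B_T)-A_T$. On the other hand, under weak coupling any non-zero multiple of $Z_tdB_t$ does remove them.

\begin{corollary}\label{dich}
Fix positive constants $L_1,\dots,L_4$ with $L_2L_3\le\delta$, and fix $\kappa_1,\kappa_2\in[-L_2,L_2]$. Consider all systems (\ref{sys}) which satisfy (H1) and (H2) with these constants and have the form
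\[
b=b^0(t,x,y,v)+\kappa_1z,\qquad\sigma=\sigma^0(t,x,y,v)+\kappa_2z.
\]
All of them are uniquely solvable for every admissible control if and only if $\kappa_2\ne0$ or $\kappa_1=0$.
\end{corollary}

\begin{proof}
Assumption (H5) holds with $h(t,z)=\kappa_2z$. If $\kappa_2\ne0$ or $\kappa_1=0$, then (H4) holds and Theorem \ref{main2} applies. Otherwise Theorem \ref{ill}(i) gives a counterexample, after changing the sign of $X$ if $\kappa_1<0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{DHP} L. Denis, M. Hu, S. Peng, Function spaces and capacity related to a sublinear expectation: application to $G$-Brownian motion paths, Potential Anal. 34 (2011), 139--161.

\bibitem{GR} I. Gy\"ongy, M. R\'asonyi, A note on Euler approximations for SDEs with H\"older continuous diffusion coefficients, Stochastic Process. Appl. 121 (2011), 2189--2200.

\bibitem{HJ} M. Hu, S. Ji, Stochastic maximum principle for stochastic recursive optimal control problem under volatility ambiguity, SIAM J. Control Optim. 54 (2016), 918--945.

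\bibitem{HJPS} M. Hu, S. Ji, S. Peng, Y. Song, Backward stochastic differential equations driven by $G$-Brownian motion, Stochastic Process. Appl. 124 (2014), 759--784.

\bibitem{HJX} M. Hu, S. Ji, X. Xue, A global stochastic maximum principle for fully coupled forward-backward stochastic systems, SIAM J. Control Optim. 56 (2018), 4309--4335.

\bibitem{Kr} N. V. Krylov, Nonlinear Elliptic and Parabolic Equations of the Second Order, Reidel, 1987.

\bibitem{LG} J.-F. Le Gall, Applications du temps local aux \'equations diff\'erentielles stochastiques unidimensionnelles, S\'eminaire de Probabilit\'es XVII, Lecture Notes in Math. 986, Springer, 1983, 15--31.

\bibitem{Li} X. Li, Forward-backward stochastic differential equations driven by $G$-Brownian motion under weakly coupling condition, arXiv:2211.15041.

\bibitem{LH} X. Li, M. Hu, Necessary and sufficient conditions for optimal control of coupled forward-backward stochastic control systems driven by $G$-Brownian motion, arXiv:2610.29494.

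\bibitem{LS} H. Lu, Y. Song, Forward-backward stochastic differential equations driven by $G$-Brownian motion, arXiv:2104.06868.

\bibitem{O} Y. Ouknine, G\'en\'eralisation d'un lemme de S. Nakao et applications, Stochastics 23 (1988), 149--157.

\bibitem{PT} E. Pardoux, S. Tang, Forward-backward stochastic differential equations and quasilinear parabolic PDEs, Probab. Theory Related Fields 114 (1999), 123--150.

\bibitem{P} S. Peng, Nonlinear Expectations and Stochastic Calculus under Uncertainty, Springer, 2019.

\bibitem{STZ} H. M. Soner, N. Touzi, J. Zhang, Wellposedness of second order backward SDEs, Probab. Theory Related Fields 153 (2012), 149--190.

\bibitem{Ts} T. Tsuchiya, Fully coupled drift-less forward and backward stochastic differential equations in a degenerate case, arXiv:2112.12257.

\bibitem{WY} B. Wang, M. Yuan, Forward-backward stochastic differential equations driven by $G$-Brownian motion, Appl. Math. Comput. 349 (2019), 39--47.

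\bibitem{YW} T. Yamada, S. Watanabe, On the uniqueness of solutions of stochastic differential equations, J. Math. Kyoto Univ. 11 (1971), 155--167.

\bibitem{Zh} G. Zheng, Local wellposedness of coupled backward stochastic differential equations driven by $G$-Brownian motions, J. Math. Anal. Appl. 506 (2022), 125540.

\end{thebibliography}

\end{document}
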